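# A SHARP THRESHOLD FOR THE LOCAL CONVERGENCE OF ADAPTIVE REGULARIZED LEAST-SQUARES METHODS UNDER LOSS OF DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive regularized Gauss-Newton methods for zero-residual least-squares problems in Hilbert scales. The Jacobian gains $a$ derivatives, while the linear least-squares problems for an approximate Jacobian and for its adjoint can be solved with a loss of $b\ge a$ derivatives. These requirements are part of a tame error bound condition which allows compact Jacobians and nonunique solutions. For the model regularized by the power $\beta>2$ of the step length, we prove that local convergence from smooth starting points holds on all such problems if and only if $\beta<4$ and $b/a<\min\{\beta-1,2\}$. In this range the iterates converge in every norm of the scale, with every Q-order below $\min\{\beta-1,2\}$, and no smoothing operator is needed. Outside it there are problems on which the residual does not tend to zero. For the Euclidean residual regularized by a quadratic term, such problems exist for all $a$ and $b$. We apply the convergence result to invariant circles of twist maps and to free isometric immersions of tori.

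**Keywords:** Nonlinear least-squares, cubic regularization, error bound condition, loss of derivatives, Nash-Moser iteration, local convergence.

## 1. Introduction

We consider the problem

$$\min_{x\in X}\ \tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F:X\to Y$ is a differentiable map between real Hilbert spaces. We ask how much degeneracy of the Jacobian $J$ an adaptive regularized method can withstand near a zero of $F$.

Two regularized models for (1.1) are in common use. The first adds a quadratic term to the norm of the linearized residual [20, 3] and defines the method ARQ; optimal complexity bounds for this model were recently given in [23]. The second adds a cubic term to the Gauss-Newton model [10], following [21, 6], and defines the method ARC. The cube can be replaced by another power $\beta$ [5].

Bellavia and Morini [4] proved that, in finite dimensions, both methods converge quadratically when $\|F\|$ provides a local error bound. Thus regularization compensates for rank deficiency, as it does in the Levenberg-Marquardt method [22, 9]. Their analysis gives the same conclusion for ARQ and ARC.

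When $F$ is a differential or functional operator, $J$ may have singular values accumulating at zero, and the linearized equation may be solvable only with a loss of derivatives. The constants of the finite-dimensional theory then deteriorate as the discretization is refined. Available results in Hilbert spaces rest on other hypotheses, such as a tangential cone condition [12], or a Hölder stability estimate or error bound in a full neighbourhood of the solution [13, 15].

The classical remedy for a loss of derivatives is the Nash-Moser iteration [19, 18, 24, 11]; see [1] for a recent sharp form. It combines Newton steps with smoothing operators or approximate solvers, tuned by a prescribed schedule. A numerical version is given in [14], and a scheme based on Galerkin problems in [8]. Moser [18] already used regularized linear problems to produce approximate Newton steps.

In this paper we determine exactly when the regularization of an adaptive method can replace this machinery. We consider problems satisfying a tame error bound condition, in which $J$ gains $a$ derivatives and the solvers for an approximate Jacobian and its adjoint lose $b$ derivatives. Our main result, Theorem 2.3, is that the method with exponent $\beta>2$ converges locally from smooth starting points on all these problems if and only if

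$$\beta<4\qquad\text{and}\qquad \frac ba<\min\{\beta-1,2\}. \tag{1.2}$$

ARQ fails on some problem of the class for every $a$ and $b$. Hence the two methods of [4] behave differently here, and $\beta=3$ is the smallest exponent that tolerates all ratios $b/a<2$. Under (1.2) the convergence is superlinear, existence of a solution need not be assumed, and the region of convergence is uniform over spectral discretizations of the unknown.

The critical value 2 also occurs in the inverse function theorem of Łojasiewicz and Zehnder [17], where the linearized inverse is assumed to lose a fixed proportion of the derivatives. Our problems have only a fixed additive loss. The proportional loss is created by the algorithm, since a step with shift $h^2$ can carry an error from frequency $h^{-1/b}$ to frequency $h^{-1/a}$. As in [17], fast convergence must outrun this loss. The main new ingredients are a proof that no appreciable transport starts at frequencies $h^{-\kappa}$ with $\kappa<1/b$, and problems on which the full transport occurs repeatedly. The use of an approximate Jacobian with an error proportional to the residual follows Zehnder [24].

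In §2 we present the methods, the assumptions and the main theorem. In §3 we estimate a Levenberg-Marquardt step in high norms. Sufficiency of (1.2) is proved in §4, and the negative results in §5. Two applications are given in §6 and final remarks in §7.

**Notations.** Each of $X$ and $Y$ carries a self-adjoint operator $\Lambda\ge I$. For $s\ge0$ we set $\|v\|_s=\|\Lambda^sv\|$, and $X_s,Y_s$ are the spaces where this norm is finite. Elements of $X_\infty=\bigcap_sX_s$ are called smooth, and $X_\infty$ has the topology given by all the norms. The spectral projector of $\Lambda$ on $[1,N]$ is $S_N$, and $S_\infty=I$. We use freely

$$\|S_Nv\|_s\le N^s\|v\|,\qquad \|(I-S_N)v\|\le N^{-s}\|v\|_s,\qquad \|v\|_{(1-\theta)s+\theta t}\le\|v\|_s^{1-\theta}\|v\|_t^{\theta}.$$

Adjoints refer to the inner products of $X$ and $Y$. We write $F_k=F(x_k)$, $J_k=J(x_k)$ and $f_k=\|F_k\|$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

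## 2. Adaptive regularized algorithms in a Hilbert scale

Given $x_k$ and $\sigma_k>0$, the models are

$$m_k^\beta(p)=\tfrac12\|F_k+J_kp\|^2+\frac{\sigma_k}{\beta}\|p\|^\beta,\qquad m_k^Q(p)=\|F_k+J_kp\|+\sigma_k\|p\|^2 .$$

We call AR($\beta$) the method based on $m_k^\beta$, so that ARC is AR(3). Throughout,

$$\beta>2,\qquad \delta=\beta-2,\qquad q=\min\{\beta-1,2\}.$$

> **Algorithm 2.1: $k$th iteration of AR($\beta$) and ARQ**
>
> The data are $x_k$, $\sigma_k\ge\sigma_{\min}>0$, $0<\eta_1<\eta_2<1$ and $1<\gamma_1\le\gamma_2$. Let $(m_k,\Phi)=(m_k^\beta,\frac12\|F\|^2)$ for AR($\beta$), and $(m_k,\Phi)=(m_k^Q,\|F\|)$ for ARQ.
>
> **Step 1.** Compute the minimizer $p_k$ of $m_k$. Stop if $p_k=0$.
>
> **Step 2.** Compute $\pi_k=\big(\Phi(x_k)-\Phi(x_k+p_k)\big)/\big(\Phi(x_k)-m_k(p_k)\big)$.
>
> **Step 3.** Set $x_{k+1}=x_k+p_k$ if $\pi_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
>
> **Step 4.** Take $\sigma_{k+1}$ in $[\sigma_{\min},\sigma_k]$ if $\pi_k\ge\eta_2$ (very successful iteration), in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\pi_k<\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise.

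A run that stops is continued as a constant sequence.

Let $p(\lambda)$ be the minimum norm minimizer of $\|F_k+J_kp\|^2+\lambda\|p\|^2$. The minimizer of either model is $p_k=p(\lambda_k)$, where

$$\lambda_k=\sigma_k\|p_k\|^{\delta}\ \text{ for AR}(\beta),\qquad \lambda_k=2\sigma_k\|F_k+J_kp_k\|\ \text{ for ARQ}; \tag{2.1}$$

see [5] and [4, Lemma 2.2].

Our convergence result for AR($\beta$) also allows an approximate shift and minimization in a subspace. Given $\tau\ge0$ and $M_k\in[1,\infty]$, we set $\hat J_k=J_kS_{M_k}$ and admit any step with

$$p_k=-\hat J_k^*(\hat J_k\hat J_k^*+\lambda_kI)^{-1}F_k,\qquad \frac1{1+\tau}\le\frac{\lambda_k}{\sigma_k\|p_k\|^\delta}\le1+\tau . \tag{2.2}$$

Step 1 corresponds to $\tau=0$ and $M_k=\infty$.

### 2.1. The tame error bound condition

Fix integers $a\ge1$ and $c\ge0$, a real number $b\ge a$, and $r\in(0,\frac12]$. Let

$$U=\{x\in X_\infty:\ \|x\|_c<r\}.$$

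The first assumption says that $J$ and $J^*$ gain $a$ derivatives.

**Assumption 2.1.** *$J$ is bounded and Lipschitz continuous on the unit ball of $X$. For $x\in U$ and all integers $s\ge a$,*

$$\|F(x)\|_s\le C_s(1+\|x\|_s), \tag{2.3}$$

$$\|J(x)p\|_s\le C_s\big(\|p\|_{s-a}+\|x\|_s\|p\|\big),\qquad \|J(x)^*u\|_s\le C_s\big(\|u\|_{s-a}+\|x\|_s\|u\|\big). \tag{2.4}$$

A family of linear operators $L_x$, $x\in U$, is *tame of order $d$* if

$$\|L_xv\|_s\le C_s\big(\|v\|_{s+d}+\|x\|_{s+c}\|v\|_d\big),\qquad s=0,1,2,\dots$$

**Assumption 2.2.** *For $x\in U$ there are linear operators $A_x:X\to Y$, $G_x:Y_\infty\to X_\infty$ and $G'_x:X_\infty\to Y_\infty$ with the following properties.*

*i) $A_x$ and $A_x^*$ are tame of order $0$, and $G_x$ and $G'_x$ are tame of order $b$.*

*ii) $G_x$ and $G_x'$ solve the least-squares problems for $A_x$ and $A_x^*$, that is,*

$$A_x^*(A_xG_x-I)=0,\qquad A_x(A_x^*G'_x-I)=0 .$$

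*iii) For some constant $C$,*

$$\|J(x)-A_x\|\le C\|F(x)\|_c,\qquad \|(I-A_xG_x)F(x)\|\le C\|F(x)\|_c^2 .$$

If $J$ and $J^*$ have tame inverses of order $b$, we can take $A_x=J(x)$. In general $A_x$ may have a kernel and a cokernel of infinite dimension.

The assumption extends the error bound used in [4]. Suppose that $X$ and $Y$ are finite-dimensional, $\Lambda=I$, $F(0)=0$, and the distance from $x$ to the zero set is $O(\|F(x)\|)$ near the origin. Then $J$ has locally constant rank on the zero set [2]. For small $r$, Assumption 2.2 holds with $A_x$ equal to the Jacobian at a zero nearest to $x$, and $G_x,G_x'$ the pseudoinverses of $A_x,A_x^*$.

Let $\mathcal P(a,b)$ be the class of problems with $F(0)=0$ that satisfy Assumptions 2.1 and 2.2 for some $c$ and $r$. A method is *locally convergent* on such a problem if $f_k\to0$ for all runs started in some neighbourhood of the origin in $X_\infty$.

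**Theorem 2.3.** *Let $a\ge1$ be an integer and $b\ge a$. Fix $\sigma_0$ and the constants of Algorithm 2.1.*

*i) AR($\beta$) is locally convergent on every problem in $\mathcal P(a,b)$ if and only if $\beta<4$ and $b/a<q$. In that case the iterates converge in $X_\infty$ to a zero of $F$, with every Q-order smaller than $q$.*

*ii) There is a problem in $\mathcal P(a,b)$ on which ARQ is not locally convergent.*

This follows from Theorems 4.2 and 5.3. In §3 and §4, constants depend on the problem only through $a,b,c,r$ and the constants in the two assumptions.

## 3. Regularity of a Levenberg-Marquardt step

In this section Assumptions 2.1 and 2.2 hold, $x\in U$, and the shift is $\lambda=h^2$ with $0<h\le1$. We omit the dependence on $x$. On $Z=X\times Y$, with the product scale, define

$$\mathcal J(p,u)=(J^*u,-Jp),\qquad \mathcal A(p,u)=(A^*u,-Ap).$$

Both operators are bounded and skew-adjoint, so $(h+\mathcal J)^{-1}$ and $(h+\mathcal A)^{-1}$ have norm at most $1/h$. The step $p(h^2)$ is the first component of

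$$z=(h+\mathcal J)^{-1}(0,F). \tag{3.1}$$

The next lemma shows that, below the frequency $h^{-1/b}$, the step has essentially the same bandwidth as the current point.

**Lemma 3.1.** *Let $0<\kappa<1/b$, $\kappa'>\kappa$, $\zeta>0$ and $K>0$. There are an integer $T$ and a constant $C$ such that, if*

$$\|x\|_T\le h^{-\kappa T},\qquad \|J-A\|\le h^{1+\zeta}, \tag{3.2}$$

*then $\|(I-S_N)z\|\le Ch^K$ for $N=h^{-\kappa'}$.*

*Proof.* Otherwise, for each $j$ there are a problem with the given constants, a point $x_j$ and a number $h_j$ that violate the statement with $T=C=j$. Since $\|z\|\lesssim1/h$, we have $h_j\to0$. We drop the index $j$, and $O(\cdot)$ refers to $j\to\infty$.

Fix $\kappa_1$ with $\kappa<\kappa_1<\min\{\kappa',1/b\}$. Interpolating between $\|x\|_c\le1$ and $\|x\|_j\le h^{-\kappa j}$ gives

$$\|x\|_{s+c}=O(h^{-\kappa_1s})\qquad\text{for every } s\ge0. \tag{3.3}$$

Call a sequence $w$ in $Z$ *concentrated* if $\|w\|=O(h^{-m})$ for some $m$, and

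$$\|(I-S_{h^{-\mu}})w\|=O(h^{l})\qquad\text{for all }\mu>\kappa_1\text{ and } l>0 .$$

Concentrated sequences form a linear space. To prove that $w$ is concentrated it suffices to find, for every $\mu\in(\kappa_1,1/b)$ and every $l$, a decomposition

$$w=w'+O(h^l),\qquad \|w'\|_s=O(h^{-m-\mu s})\ \text{ for all large integers } s, \tag{3.4}$$

with $m$ independent of $s$. Indeed, for $\mu'>\mu$ we then have $\|(I-S_{h^{-\mu'}})w'\|=O(h^{(\mu'-\mu)s-m})$. In particular $(0,F)$ is concentrated, by (2.3) and (3.3).

We claim that $\mathcal J$, $\mathcal A$ and $\mathcal R=(h+\mathcal A)^{-1}$ preserve concentration. Let $w$ be concentrated, $\mu\in(\kappa_1,1/b)$ and $v=S_{h^{-\mu}}w$. The three operators have norm $O(1/h)$, so replacing $w$ by $v$ changes their values by $O(h^l)$ for every $l$. Since $\|v\|_s\le h^{-\mu s}\|w\|$, the tame estimates and (3.3) give (3.4) for $\mathcal Jw$ and $\mathcal Aw$.

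For $\mathcal R$, define $\mathcal G(p,u)=(-Gu,G'p)$ and $\Pi=I-\mathcal A\mathcal G$. Assumption 2.2 ii) says that $\mathcal A\Pi=0$. Hence $\mathcal R\Pi=h^{-1}\Pi$, and

$$\mathcal R=\mathcal R\Pi+\mathcal R\mathcal A\mathcal G=h^{-1}\Pi+\mathcal G-h\mathcal R\mathcal G$$

on smooth vectors. Iterating this identity,

$$\mathcal Rv=\sum_{i=0}^{n-1}(-h)^i(h^{-1}\Pi+\mathcal G)\mathcal G^iv+(-h)^n\mathcal R\mathcal G^nv . \tag{3.5}$$

By (3.3), induction on $i$ and interpolation,

$$\|\mathcal G^iv\|_s=O\big(h^{-\mu(s+ib)}\|w\|\big)\qquad\text{for all } s\ge0 .$$

So the sum in (3.5) satisfies the bound required of $w'$ in (3.4). The last term has norm $O(h^{n(1-\mu b)-1}\|w\|)$. As $\mu b<1$, this is $O(h^l)$ for $n$ large. The claim follows.

Finally let $\mathcal E=\mathcal J-\mathcal A$. Then $\|\mathcal R\mathcal E\|\le h^\zeta$ by (3.2), and

$$z=\sum_{i=0}^{n-1}(-\mathcal R\mathcal E)^i\mathcal R(0,F)+(-\mathcal R\mathcal E)^nz .$$

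The sum is concentrated and the remainder is $O(h^{n\zeta-1})$. Since $n$ is arbitrary, $z$ is concentrated. This contradicts the choice of the sequence, because $\kappa'>\kappa_1$. □

Since $\|x\|\le1$, the first inequality in (3.2) follows by interpolation from the same inequality with any larger $T$.

**Lemma 3.2.** *Let $\|F\|\le h\le1$, $M\in[1,\infty]$, $\hat J=JS_M$ and $p=-\hat J^*(\hat J\hat J^*+h^2I)^{-1}F$. Let $s\ge a$ be an integer. The estimate*

$$\|p\|_s\le Ch^{-1}\big(\|x\|_s+h^{-\kappa's}\big) \tag{3.6}$$

*holds, with $C$ independent of $x$, $h$ and $M$, in each of the following cases:*

*i) $\kappa'=1/a$;*

*ii) $0<\kappa<1/b$, $\kappa'>\kappa$, $\zeta>0$, and (3.2) holds for a suitable $T=T(\kappa,\kappa',\zeta,s)$.*

*Proof.* Define $\hat{\mathcal J}$ and $\hat z$ as in (3.1) with $\hat J$ in place of $J$. Then $p$ is the first component of $\hat z$, $\|\hat z\|\le1$, and $\hat J$ satisfies (2.4). The equation $h\hat z=(0,F)-\hat{\mathcal J}\hat z$ shows inductively that $\hat z$ is smooth, and that

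$$h\|\hat z\|_s\le C_1\big(1+\|x\|_s+\|\hat z\|_{s-a}\big)$$

with $C_1\ge1$. For $N,L\ge1$, splitting the spectrum at $N$ and $L$ gives

$$\|\hat z\|_{s-a}\le N^s+L^{s-a}\|(I-S_N)\hat z\|+L^{-a}\|\hat z\|_s .$$

With $L=(2C_1/h)^{1/a}$ the last term can be absorbed, and we obtain

$$\|\hat z\|_s\lesssim h^{-1}\big(\|x\|_s+N^s\big)+h^{-s/a}\|(I-S_N)\hat z\| . \tag{3.7}$$

Taking $N=1$ proves i).

For ii), let $N=h^{-\kappa'}$. If $M\le N$, then $\|p\|_s\le N^s$. If $M>N$, write $z=(\bar p,\bar u)$ for the vector (3.1). Since $J^*\bar u=-h\bar p$,

$$(h+\hat{\mathcal J})(z-\hat z)=(\hat{\mathcal J}-\mathcal J)z=\big(h(I-S_M)\bar p,\ J(I-S_M)\bar p\big).$$

Lemma 3.1 with $K=1+s/a$ gives $\|z-\hat z\|\lesssim h^{s/a}$, and then $\|(I-S_N)\hat z\|\lesssim h^{s/a}$. Now (3.7) yields (3.6). □

## 4. Local convergence of AR($\beta$) below the threshold

In this section Assumptions 2.1 and 2.2 hold, $2<\beta<4$, and the steps satisfy (2.2) with

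$$M_k\ge f_k^{-\alpha} \tag{4.1}$$

for a fixed $\alpha>0$. No upper bound is imposed on $M_k$, so exact steps are included. We set $h_k=\sqrt{\lambda_k}$. We do not assume that $F$ has a zero.

### 4.1. Analysis of the step

Let $\theta<1$ be close enough to $1$, and $\zeta>0$ small enough, that

$$\theta q>1,\qquad \theta\beta>2,\qquad 1+\zeta<2\theta/\delta . \tag{4.2}$$

The last condition can be met because $\beta<4$.

**Lemma 4.1.** *There is an integer $s_*\ge c$ with the following property. For every $R$ there is $\epsilon_0>0$ such that, if $x_k\in U$, $\|x_k\|_{s_*}\le R$, $0<f_k\le\epsilon_0$ and $\sigma_k\le\sigma_0$, then iteration $k$ is very successful and*

$$f_k\lesssim\|p_k\|\lesssim f_k^{\theta},\qquad f_{k+1}\lesssim f_k^{\theta q}, \tag{4.3}$$

$$\max\{f_k,\|p_k\|\}\le h_k\le1,\qquad \|J_k-A_{x_k}\|\le h_k^{1+\zeta}. \tag{4.4}$$

*The constants in (4.3) may depend on $R$.*

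*Proof.* We omit the index $k$. By (2.3) and interpolation, $\|F\|_t\lesssim f^\theta$ whenever $t\le(1-\theta)s_*$. Put $w=G'GF$ and fix an integer $t\ge\max\{a,2/\alpha\}$. If $s_*$ is large, the assumptions give

$$\|w\|\lesssim f^\theta,\qquad \|J^*w\|_t\lesssim1,\qquad \|J-A\|\lesssim f^\theta,\qquad \|F-AGF\|\lesssim f^{2\theta}.$$

Since $AA^*w=AGF$, we can write $F=\hat J\hat J^*w+e$ with

$$e=(F-AGF)+(AA^*-JJ^*)w+J(I-S_M)J^*w .$$

By (4.1), $\|e\|\lesssim f^{2\theta}+M^{-t}\lesssim f^{2\theta}$.

If $\hat J^*F$ were zero, then $f^2=\langle F,e\rangle\lesssim f^{1+2\theta}$, which is impossible for small $f$. So the minimizer of the model on the range of $S_M$ is nonzero, and steps satisfying (2.2) exist. For any such step, the spectral theorem and the identity $F+Jp=\lambda(\hat J\hat J^*+\lambda I)^{-1}F$ give

$$\|p\|\lesssim f^\theta+f^{2\theta}/h,\qquad \|F+Jp\|\lesssim h^2f^\theta+f^{2\theta}.$$

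Since $h\asymp\|p\|^{\delta/2}$, the first bound implies $\|p\|\lesssim f^\theta$ or $\|p\|^{1+\delta/2}\lesssim f^{2\theta}$. As $\delta<2$, we get $\|p\|\lesssim f^\theta$ in both cases. Hence $\|F+Jp\|\lesssim f^{\theta q}$, and the Lipschitz continuity of $J$ gives $\|F(x+p)\|\lesssim f^{\theta q}$.

Because $\theta q>1$, the inequality $f\le\|F+Jp\|+\|J\|\|p\|$ yields $f\lesssim\|p\|$. By (4.2), both $m^\beta(p)$ and $\|F(x+p)\|^2$ are $o(f^2)$. So the iteration is very successful for small $f$, and (4.3) holds.

Finally, $f\lesssim\|p\|\asymp h^{2/\delta}$ and $\|J-A\|\lesssim h^{2\theta/\delta}$. These bounds and (4.2) imply (4.4) for small $\epsilon_0$. □

### 4.2. Convergence of the sequence $\{x_k\}$

It remains to keep $\|x_k\|_{s_*}$ bounded. We do so with a finite chain of norms. The highest is controlled by Lemma 3.2 i), and each bound improves the next through Lemma 3.2 ii).

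**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, $2<\beta<4$ and $b/a<\rho<q$. There is an integer $T$, and for every $R$ there is $\epsilon>0$, such that the following holds. If*

$$x_0\in X_\infty,\qquad \|x_0\|_c\le r/2,\qquad \|x_0\|_T\le R,\qquad f_0\le\epsilon,$$

*then every run of AR($\beta$) with steps satisfying (2.2) and (4.1) has these properties:*

*i) all iterations are very successful and $f_{k+1}\le f_k^\rho$;*

*ii) $x_k$ converges in $X_\infty$ to a zero $x^*\in U$ of $F$, and $\|x^*-x_0\|\le f_0^{\rho/q}$;*

*iii) $\|x_{k+1}-x^*\|_s=O(\|x_k-x^*\|^{q'})$ for all $s\ge0$ and $1<q'<q$.*

*Proof.* If some $f_k$ vanishes, the run stops and the argument below ends there. Choose $\theta$ and $\zeta$ satisfying (4.2) and $\theta^2q>\rho$, and let $s_*$ be given by Lemma 4.1.

*Choice of the norms.* Since $b/a<\rho$, we can fix $\kappa_0\in(1/a,\rho/b)$. Let $\kappa_i=\kappa_0\rho^{-i/2}$, and choose $n$ with $\kappa_ns_*\le1/4$. Put $\kappa'_0=1/a$ and $\kappa'_i=\kappa_i\rho^{-1/4}$ for $i\ge1$. Then $\kappa_i'<\kappa_i$ for all $i$, and

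$$\kappa_{i-1}/\rho<\min\{\kappa'_i,\,1/b\},\qquad i\ge1 .$$

Choose integers $s_n\le s_{n-1}\le\dots\le s_0$, in this order, such that $s_n\ge\max\{a,4s_*\}$ and

$$\big(\kappa_i-\max\{\kappa'_i,\kappa_i/\rho\}\big)s_i\ge2\quad(i\ge0),\qquad s_{i-1}\ge T(\kappa_{i-1}/\rho,\kappa_i',\zeta,s_i)\quad(i\ge1). \tag{4.5}$$

The index $T$ of the theorem is $s_0$. We use Lemma 4.1 with $R+1$ in place of $R$. Since $h_0\lesssim f_0^{\theta\delta/2}$, we can take $\epsilon$ so small that $\sum_{j\ge0}h_0^{\rho^j/2}<r/4$.

*Proof of i).* We show by induction that Lemma 4.1 applies at $x_k$, that $h_k\le h_{k-1}^\rho$ if $k\ge1$, and that

$$\|x_k-x_0\|_{s_*}\le\sum_{j<k}h_j^{1/2},\qquad \|x_k\|_{s_i}\le h_k^{-\kappa_is_i/\rho}\quad(0\le i\le n). \tag{4.6}$$

For $k=0$ this is true if $\epsilon$ is small. Suppose it holds up to $k$. By (4.4)–(4.6), Lemma 3.2 i) applies with $s=s_0$. For $i\ge1$, Lemma 3.2 ii) applies with $s=s_i$, $\kappa=\kappa_{i-1}/\rho$ and $\kappa'=\kappa_i'$. Thus

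$$\|x_k\|_{s_i}+\|p_k\|_{s_i}\le Ch_k^{1-\kappa_is_i}\le h_k^{-\kappa_is_i},\qquad 0\le i\le n. \tag{4.7}$$

Interpolating the case $i=n$ with $\|p_k\|\le h_k$ gives

$$\|p_k\|_{s_*}\le h_k^{1-s_*/s_n-\kappa_ns_*}\le h_k^{1/2}.$$

This proves the first inequality of (4.6) for $k+1$. Hence $x_{k+1}\in U$ and $\|x_{k+1}\|_{s_*}\le R+1$. Moreover $\sigma_{k+1}\le\sigma_k$, and $f_{k+1}\le f_k^\rho$ by (4.3). So Lemma 4.1 applies at $x_{k+1}$, and

$$h_{k+1}\lesssim f_{k+1}^{\theta\delta/2}\lesssim f_k^{\theta^2q\delta/2}\lesssim h_k^{\theta^2q}.$$

Therefore $h_{k+1}\le h_k^\rho$, and (4.7) gives the remaining inequalities of (4.6) for $k+1$. All conditions imposed on $\epsilon$ are independent of $k$.

*Proof of ii).* Let $E$ be the set of $\kappa>0$ such that $\|x_k\|_s=O(h_k^{-\kappa s})$ for every $s$.

Suppose that, for some $\kappa'$ and every integer $s\ge a$, estimate (3.6) holds at all sufficiently late iterations. Let $\kappa''>\kappa'/\rho$ and $y_k=h_k^{\kappa''s}\|x_k\|_s$. From $h_{k+1}\le h_k^\rho$ we get

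$$y_{k+1}\lesssim h_k^{(\rho-1)\kappa''s-1}\,y_k+h_k^{(\rho\kappa''-\kappa')s-1}.$$

For large $s$ both exponents are positive, so $\{y_k\}$ is bounded. Smaller $s$ follow by interpolation. Hence $\kappa''\in E$.

By Lemma 3.2 i), this gives $\inf E\le1/(a\rho)<1/b$. If $\inf E<\kappa<1/b$, then for each $T$ condition (3.2) holds for all large $k$. Lemma 3.2 ii) therefore gives $\inf E\le(\inf E)/\rho$, that is, $\inf E=0$.

A further use of Lemma 3.2 ii), with $\kappa'=1/s$, shows that $\|p_k\|_s=O(h_k^{-2})$ for every $s$. Interpolating with $\|p_k\|\le h_k$, we find $\|p_k\|_s=O(h_k^{1/2})$ for every $s$. So $x_k$ converges in $X_\infty$. The limit lies in $U$ by (4.6), and it is a zero of $F$ by i). Also $\sum_k\|p_k\|\lesssim f_0^\theta$ with $\theta>\rho/q$, which gives the bound on $\|x^*-x_0\|$ for small $\epsilon$.

*Proof of iii).* The iterates are now bounded in every norm. So for large $k$, (4.3) holds with $\theta$ as close to $1$ as we wish. Interpolation gives $\|p_k\|_s=O(f_k^{\theta^2})$ for every $s$. Since $f_k\lesssim\|x_k-x^*\|$,

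$$\|x_{k+1}-x^*\|_s\le\sum_{j>k}\|p_j\|_s=O\big(f_{k+1}^{\theta^2}\big)=O\big(\|x_k-x^*\|^{\theta^3q}\big).\qquad\square$$

### 4.3. Computing the step in a fixed subspace

When $\Lambda^{-1}$ is compact, the range of $S_M$ is finite-dimensional for finite $M$. Keeping $M_k=M$ amounts to a spectral discretization of the unknown.

**Corollary 4.3.** *Let $\alpha>0$, and let the problem, $\beta$ and $x_0$ be as in Theorem 4.2. For every finite $M\ge3$, AR($\beta$) with steps (2.2) and $M_k=M$ reaches $f_k<M^{-1/\alpha}$ in $O(\log\log M)$ iterations. Neither $T$, $\epsilon$ nor the implied constant depends on $M$.*

*Proof.* Up to iteration $k$, the proof of Theorem 4.2 i) uses (4.1) only for indices not exceeding $k$. Hence $f_{k+1}\le f_k^\rho$ as long as $f_k\ge M^{-1/\alpha}$. □

## 5. Failure of local convergence in the remaining cases

We construct finite-dimensional problems on which the method carries a very small perturbation to a high frequency and deposits it in the kernel of the Jacobian. There it produces a residual that later steps cannot remove. An orthogonal sum of these problems gives the counterexample.

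### 5.1. Two matrices

For $L\ge0$, let $B$ be the lower bidiagonal matrix of order $L+1$ with ones on both diagonals. Its rows and columns are indexed by $0,\dots,L$, and $e_0$ is the first unit vector. We use two kinds of *blocks*. Each has a matrix $D$, an entry vector $u$ and an exit coordinate $t(v)$.

- A *transient* block has $D=B$, $u=e_0$ and $t(v)=v_L$.
- A *permanent* block has $D(v',v'')=(v'-Bv'',v'')$, $u=(0,e_0)$ and $t(v)=v''_L$.

The inverse of a permanent block is $(v',v'')\mapsto(v'+Bv'',v'')$, so it couples only neighbouring indices. Its regularized inverse, however, connects the two ends.

**Lemma 5.1.** *Let $\mu\ge0$ and $v(\mu)=(D^TD+\mu I)^{-1}D^Tu$. For a transient block,*

$$\|v(\mu)\|\le\sqrt{L+1},\qquad |t(v(\mu))|\ge(2+\mu)^{-L-1}.$$

*For a permanent block,*

$$\|v(\mu)\|\le3,\qquad |t(v(\mu))|\ge\Big(\frac{\mu}{1+\mu}\Big)^L(3+\mu)^{-L-1}.$$

*Proof.* If $H$ is positive definite and tridiagonal, then $|(H^{-1})_{L0}|$ is the absolute value of the product of the subdiagonal entries, divided by $\det H$. Also, $\det H$ is at most the product of the diagonal entries. The matrix $B^TB$ is tridiagonal, with subdiagonal entries $1$ and diagonal entries at most $2$.

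For a transient block, $v=(B^TB+\mu I)^{-1}e_0$ and $\|v\|\le\|B^{-1}e_0\|=\sqrt{L+1}$. For a permanent block, eliminating $v'$ gives

$$v'=\frac{Bv''}{1+\mu},\qquad \Big((1+\mu)I+\frac{\mu}{1+\mu}B^TB\Big)v''=e_0 .$$

The stated bounds follow. □

### 5.2. A family of problems

The operator $\Lambda$ is diagonal, and we call its entries frequencies. The vector $x$ has the following components:

- a coordinate $\xi$ of frequency $1$, with unit vector $e$;
- a coordinate $t_0$ of frequency $N_0\ge1$;
- blocks $v^0,\dots,v^n$, of which the last is transient and the others are permanent.

Block $k$ has parameter $L_k$, matrix $D_k$, entry vector $u_k$ and a scale $\varsigma_k>0$. Its coordinates of index $i$ have frequency $2^iN_k$. Its exit coordinate is denoted by $t_{k+1}$ and has frequency $N_{k+1}=2^{L_k}N_k$. The space $Y$ has the same coordinates as $X$, and one more unit vector $e_*$ of frequency $N_{n+1}$.

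Let $A$ be block diagonal. It equals $1$ on $\xi$, it equals $\varsigma_kD_k$ on block $k<n$, and it vanishes on $t_0$ and on block $n$. Fix a smooth even function $\psi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Given $\xi_0,\dots,\xi_n>0$ and $t_*\ne0$, define

$$F(x)=Ax+\xi^2e+\sum_{k=0}^n\Psi_k(x)P_k(x)+N_{n+1}^{-a}\,t_*^2\,\psi\Big(\frac{t_{n+1}}{t_*}-1\Big)e_*, \tag{5.1}$$

where $\Psi_k(x)=\psi(\|x-\xi_ke\|/\xi_k)$ and

$$P_k(x)=N_k^{-a}(\xi-\xi_k)t_ku_k\quad(k<n),\qquad P_n(x)=N_n^{-a}(\xi-\xi_n)t_nu_n+\varsigma_nD_nv^n .$$

**Lemma 5.2.** *Suppose that $\xi_0\le1/8$, $\xi_{k+1}\le\xi_k/4$ for $k<n$, $\varsigma_n=\xi_n$, and*

$$\varsigma_k\le N_{k+1}^{-a}\ \ (k\le n),\qquad \varsigma_k^{-1}\le C_0N_k^{b}\ \ (k<n),\qquad N_{n+1}^{-c}\le|t_*|\le1. \tag{5.2}$$

*Then any countable orthogonal sum of problems (5.1) with the same $C_0$ and $c$ belongs to $\mathcal P(a,b)$.*

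*Proof.* Take $r=1/4$ and consider one summand. The supports of the $\Psi_k$ are disjoint. On the support of $\Psi_k$ we have $\xi\asymp\|x\|\asymp\xi_k$ and

$$\|P_k\|_s\lesssim\xi_k\|x\|_s,\quad \|P_k'\|\lesssim\xi_k,\quad \|P_k''\|\lesssim1,\quad \|\nabla\Psi_k\|_s\lesssim\xi_k^{-2}\|x\|_s,\quad \|\Psi_k''\|\lesssim\xi_k^{-2}. \tag{5.3}$$

The last term of (5.1) has a bounded second derivative, and its $s$-norm is $O(\|x\|_s)$. So $J$ is Lipschitz continuous and $\|F(x)\|_s\lesssim\|x\|_s$.

By (5.3), the rank-one parts $P_k\nabla\Psi_k^T$ of $J$ satisfy both estimates in (2.4). So do the parts $\Psi_kN_k^{-a}t_ku_ke^T$, because $t_k$ and $u_k$ have the same frequency and $e$ has frequency $1$. The rest of $J$ has a bounded number of nonzero entries in each row and column. Each of them links frequencies that are within a factor $2$ of some $N$, and has size $O(N^{-a})$ by (5.2). This proves Assumption 2.1.

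Take $A_x=A$, and let $G_x,G'_x$ be the pseudoinverses of $A,A^*$. The matrices $D_k^{\pm1}$, $k<n$, have bounded entries and couple only neighbouring frequencies. Hence (5.2) gives parts i) and ii) of Assumption 2.2.

On $U$ we have $|t_{n+1}|<N_{n+1}^{-c}/4\le|t_*|/4$, so the last term of (5.1) vanishes there. Then (5.3) gives

$$\|J(x)-A\|\lesssim|\xi|,\qquad \|F(x)-Ax\|\lesssim\xi^2,\qquad |\xi|\le2|\xi+\xi^2|\le2\|F(x)\|,$$

which proves part iii). All constants are uniform over the summands, and the estimates pass to orthogonal sums. □

### 5.3. The runs

**Theorem 5.3.** *Let $b\ge a$, and consider one of the following cases:*

*(I) ARQ, or AR($\beta$) with $\beta\ge4$;*

*(II) AR($\beta$) with $2<\beta<4$ and $b\ge qa$.*

*There are a problem in $\mathcal P(a,b)$ and starting points tending to $0$ in $X_\infty$, from each of which Algorithm 2.1 has a run with $\inf_kf_k>0$.*

*Proof.* For each small $\xi_0$ we construct a problem (5.1) and a run from $x_0=\xi_0e+y_0$, where $y_0$ has only a $t_0$ component. We keep $\sigma_{k+1}=\sigma_k$ at very successful iterations. The number $\xi_k$ will be the $\xi$ coordinate of $x_k$, and block $k$ is chosen once $x_k$ is known. All constants below are independent of $\xi_0$ and $k$, and $o(\cdot)$ refers to $\xi_0\to0$.

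*One iteration.* Suppose that $k\le n$ and $x_k=\xi_ke+y_k$, where $\|y_k\|\le\xi_k^2$ and $y_k$ vanishes on the blocks $k,\dots,n$. Let $\varepsilon_k$ be the $t_k$ coordinate of $x_k$. Then $F_k=(\xi_k+\xi_k^2)e+Ay_k$ and

$$J_k=A+2\xi_kee^T+N_k^{-a}\varepsilon_ku_ke^T,$$

with the additional diagonal block $\varsigma_nD_n$ if $k=n$.

The step $p(\lambda_k)$ leaves $t_0$ and the later blocks unchanged, so it does not depend on the choices still to be made. It multiplies each earlier block by a symmetric matrix with eigenvalues in $[0,1]$. If $p_\xi$ is its $\xi$ component, then its component in block $k$ is

$$v^k=-\frac{N_k^{-a}\varepsilon_kp_\xi}{\varsigma_k}\,v(\mu_k),\qquad \mu_k=\frac{\lambda_k}{\varsigma_k^2}. \tag{5.4}$$

Minimizing over $v^k$ leaves a term $\nu_kp_\xi^2$ with $0\le\nu_k\le\varepsilon_k^2$. Minimizing then over $p_\xi$ gives

$$\xi_{k+1}:=\xi_k+p_\xi=\frac{(1+2\xi_k)\xi_k^2+(\lambda_k+\nu_k)\xi_k}{(1+2\xi_k)^2+\lambda_k+\nu_k}\in(0,\xi_k). \tag{5.5}$$

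In both cases we shall have $\varsigma_k\ge\xi_k$ and $2^{L_k}\le1/\xi_k$. By Lemma 5.1, $\|v^k\|=o(\xi_k)$, and so $\|p_k\|\le2\xi_k$. Then $\lambda_k=o(1)$ by (2.1), and (5.5) gives $p_\xi=-\xi_k(1+o(1))$. Therefore $x_k+p_k$, $F_k+J_kp_k$ and $F(x_k+p_k)$ are all $o(\xi_k)$, while $f_k\asymp\xi_k$. For small $\xi_0$ the iteration is very successful and $\xi_{k+1}\le\xi_k/4$.

*Case (I).* Take $n=0$, $N_0=1$, $\varepsilon_0=\xi_0^2$ and $\varsigma_0=\xi_0$. Let $L_0$ be the largest integer with $N_1=2^{L_0}\le\xi_0^{-1/a}$.

For $\beta\ge4$, (2.1) gives $\lambda_0\lesssim\xi_0^2$. For ARQ we have $\lambda_0\le2\sigma_0m_0^Q(-\xi_0e)\lesssim\xi_0^2$. Thus $\mu_0\lesssim1$. By (5.4) and Lemma 5.1, the $t_1$ coordinate of $x_1$ satisfies

$$|\varepsilon_1|\ge\xi_0^2\,C^{-L_0-1}\ge N_1^{-c}$$

for an integer $c$ independent of $\xi_0$.

*Case (II).* Take $\varepsilon_0=\exp(-1/\xi_0)$ and $N_0=\xi_0^{-\delta/(2qa)}$. As long as $\xi_k>\varepsilon_0^{1/8}$, block $k$ is permanent, $\varsigma_k=\xi_k^{\delta/2}$, and $L_k$ is the largest integer with $2^{L_k}N_k\le\varsigma_k^{-1/a}$. This integer is nonnegative because the scales $\varsigma_k$ decrease. At the first index with $\xi_k\le\varepsilon_0^{1/8}$ we set $n=k$, $\varsigma_n=\xi_n$ and $L_n=0$. For small $\xi_0$ we have $n\ge1$.

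We check inductively that $\|y_k\|\le\xi_k^2$ for $k\le n$. By (5.5), $\xi_k\gtrsim\xi_{k-1}^2\ge\varepsilon_0^{1/4}$ for $1\le k\le n$. For $k<n$, (5.4) gives

$$|\varepsilon_{k+1}|\le\|v^k\|\le3\xi_k^{1-\delta/2}|\varepsilon_k|\le|\varepsilon_k|/2 .$$

So $\|y_k\|\le2\varepsilon_0\le\xi_k^2$, as required.

Since $\|p_k\|\asymp\xi_k$, we have $\lambda_k\asymp\xi_k^\delta$, and (5.5) gives

$$\xi_{k+1}\asymp\xi_k^{\,q}. \tag{5.6}$$

In particular $n$ is finite. For $1\le k<n$,

$$\varsigma_k^{-1}\asymp\varsigma_{k-1}^{-q}\asymp N_k^{qa}\le N_k^b .$$

This is where $b\ge qa$ is used. Also $\varsigma_0^{-1}=N_0^{qa}$ and $\varsigma_n\le\varsigma_{n-1}\le N_{n+1}^{-a}$. So the first two conditions in (5.2) hold.

For $k<n$ we have $\mu_k\asymp1$. For $k=n$ we have $\mu_n\le\xi_n^{-2}$ and $L_n=0$. In both situations $N_k^{-a}\ge\xi_k$, so (5.4) and Lemma 5.1 give

$$|\varepsilon_{k+1}|\ge\xi_k^{C_1}|\varepsilon_k|,\qquad 0\le k\le n .$$

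By (5.6), the numbers $\log(1/\xi_k)$ grow geometrically. Their sum over $k\le n$ is therefore $O(\log(1/\xi_n))=O(\log(1/\varepsilon_0))$, and $|\varepsilon_{n+1}|\ge\varepsilon_0^{C_2}$. On the other hand, $\xi_{n-1}\lesssim\xi_n^{1/2}\le\varepsilon_0^{1/16}$, whence

$$N_{n+1}=N_n\ge\tfrac12\,\xi_{n-1}^{-\delta/(2a)}\gtrsim\varepsilon_0^{-\delta/(32a)} .$$

So again $|\varepsilon_{n+1}|\ge N_{n+1}^{-c}$ for an integer $c$ independent of $\xi_0$.

*End of the proof.* In both cases set $t_*=\varepsilon_{n+1}$, the $t_{n+1}$ coordinate of $x_{n+1}$. Then (5.2) holds. The last term of (5.1) vanishes near $x_0,\dots,x_n$, so the steps computed above are unaffected.

Consider a point with $0<\xi\le\xi_{n+1}$ and $t_{n+1}=t_*$. Near it all the $\Psi_k$ vanish and the last term of (5.1) is constant. The column of $J$ for $t_{n+1}$ is then zero, so a step does not change $t_{n+1}$. By (5.5) with $\nu_k=0$, a step keeps $\xi$ in $(0,\xi_{n+1}]$. Hence

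$$f_k\ge N_{n+1}^{-a}t_*^2>0\qquad\text{for all }k>n .$$

Finally, take the orthogonal sum of these problems along a sequence $\xi_0\to0$. It belongs to $\mathcal P(a,b)$ by Lemma 5.2, and a run started in one summand stays there. In both cases $\|x_0\|_s\le\xi_0+\varepsilon_0N_0^s\to0$ for every $s$. □

## 6. Two problems with loss of derivatives

We verify the assumptions for two classical problems on the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Let $\Lambda=(I-\Delta)^{1/2}$, $Y=L^2$, and $X=H^m$ with norm $\|\Lambda^m\cdot\|_{L^2}$, where $m$ is an integer. Thus $X_s=H^{m+s}$ and $Y_s=H^s$. The unknown is $x=u-\bar u$, where $\bar u$ is a smooth solution.

The following lemma uses translation invariance in the manner of Ebin and Marsden [7].

**Lemma 6.1.** *Let $u\mapsto L(u)$ be real-analytic from a neighbourhood of $\bar u$ in $H^k$ to the bounded operators $H^{m_1}\to H^{m_2}$. Suppose that translating both $u$ and $v$ translates $L(u)v$. Then, for smooth $u$ in a fixed $H^k$-ball around $\bar u$ and all integers $s\ge0$,*

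$$\|L(u)v\|_{H^{m_2+s}}\le C_s\big(\|v\|_{H^{m_1+s}}+\|u-\bar u\|_{H^{k+s}}\|v\|_{H^{m_1}}\big).$$

*Proof.* By analyticity, each derivative of $L$ is bounded on one fixed ball. Differentiate the invariance identity $j\le s$ times with respect to the translation. A derivative of order $j$ of $L(u)v$ is then bounded in $H^{m_2}$ by a sum of products $\|v\|_{H^{m_1+j_0}}\prod_{i\ge1}\|u\|_{H^{k+j_i}}$ with $\sum_{i\ge0}j_i=j$. Interpolation and Young's inequality give the estimate. □

The first problem is the equation for an invariant circle of a twist map,

$$F(u)(\vartheta)=u(\vartheta+\omega)+u(\vartheta-\omega)-2u(\vartheta)+V'(\vartheta+u(\vartheta))=0. \tag{6.1}$$

Here $V\in C^\infty(\mathbb T)$, and $|e^{2\pi ij\omega}-1|\ge\gamma|j|^{-\nu}$ for all integers $j\ne0$, with $\gamma>0$ and $\nu\ge1$.

The second is the isometric immersion problem for a smooth metric $g$,

$$F(u)=(\partial_iu\cdot\partial_ju-g_{ij})_{i\le j}=0,\qquad u:\mathbb T^n\to\mathbb R^d . \tag{6.2}$$

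A map $u$ is *free* if the vectors $\partial_iu$ and $\partial_i\partial_ju$, $i\le j$, are linearly independent at every point.

**Theorem 6.2.** *i) Near a smooth solution with $1+\bar u'>0$, problem (6.1) belongs to $\mathcal P(m,m+2\nu)$ for $m\ge1$.*

*ii) Near a smooth free solution, problem (6.2) belongs to $\mathcal P(m-1,m)$ for $m>1+n/2$.*

*Suppose in addition that $m>2\nu$ in case i), or $m\ge3$ in case ii). Then, from all smooth starting points sufficiently close to $\bar u$ in $C^\infty$, ARC converges in $C^\infty$ to a solution, with every Q-order below $2$.*

*Proof.* In both cases $J^*=\Lambda^{-2m}J^T$, where $J^T$ is the formal adjoint in $L^2$. Assumption 2.1 follows from the usual product and composition estimates in Sobolev spaces [18]. We verify Assumption 2.2 with $c$ large and $r$ small.

i) We use the factorization of Levi and Moser [16]. Write $v_\pm=v(\cdot\pm\omega)$, $D_+v=v_+-v$, $D_-v=v-v_-$ and $l=1+u'$. Differentiating (6.1) in $\vartheta$ gives $Jl=F(u)'$. Define

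$$Av=Jv-\frac{F(u)'}{l}\,v=v_++v_--\frac{l_++l_-}{l}\,v .$$

Then $\|J-A\|\lesssim\|F\|_{H^2}$, $A$ is symmetric in $L^2$, $Al=0$, and

$$l\,A(lw)=D_-(l\,l_+D_+w).$$

On functions of zero mean, $D_\pm$ have inverses that lose $\nu$ derivatives. So for $\int ly=0$ the equation $Av=y$ is solved by

$$Wy=l\,D_+^{-1}\Big(\frac{D_-^{-1}(ly)+\chi}{l\,l_+}\Big),$$

where the constant $\chi$ gives the bracket zero mean.

Let $P_0$ and $P_m$ be the orthogonal projectors on the complement of $l$ in $L^2$ and in $H^m$. Put $G=WP_0$ and $G'=W\Lambda^{2m}P_m$. Then $AG=P_0$ and $A^*G'=P_m$, which gives part ii) of Assumption 2.2.

Integration by parts shows that $\int lF(u)=0$. Hence $F=AGF$, and part iii) holds. For part i), apply Lemma 6.1 with $k$ large to $A$, to $A^*$, to $G:H^{m+2\nu}\to H^m$ and to $G':H^{2m+2\nu}\to L^2$.

ii) Take $A=J$. Let $e_i,e_{ij}$ be the frame dual to $\partial_iu,\partial_i\partial_ju$ in their span, and let $Q_u$ be the pointwise orthogonal projector on the complement of that span. With $\varphi_i=\partial_iu\cdot v$,

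$$(Jv)_{ij}=\partial_i\varphi_j+\partial_j\varphi_i-2\,\partial_i\partial_ju\cdot v . \tag{6.3}$$

Hence Nash's operator [19], $Gy=-\frac12\sum_{i\le j}y_{ij}e_{ij}$, satisfies $JG=I$. Part iii) of Assumption 2.2 is then trivial. By Lemma 6.1, $J$ and $J^*$ are tame of order $0$, and $G$ is tame of order $m$.

Let $P(u)$ be the orthogonal projector on $\ker J$ in $H^m$. On the fixed Hilbert space of pairs $(\varphi,w)\in H^{m+1}\times H^m$ with $Q_{\bar u}w=w$, define

$$K_u(\varphi,w)=\sum_i\varphi_ie_i+\tfrac12\sum_{i\le j}(\partial_i\varphi_j+\partial_j\varphi_i)e_{ij}+Q_uw .$$

Fourier series give Korn's inequality,

$$\|\varphi\|_{H^{m+1}}\lesssim\|\varphi\|_{H^m}+\sum_{i\le j}\|\partial_i\varphi_j+\partial_j\varphi_i\|_{H^m}.$$

For $u$ near $\bar u$, the projector $Q_u$ maps the range of $Q_{\bar u}$ isomorphically onto its own range. Together with (6.3), these two facts show that $K_u$ is an isomorphism onto $\ker J\subset H^m$. Therefore $P(u)=K_u(K_u^*K_u)^{-1}K_u^*$ is analytic in $u\in H^k$ for $k$ large. By its definition $P$ is translation invariant in the sense of Lemma 6.1, so it is tame of order $0$.

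It follows that $G'=G^T\Lambda^{2m}(I-P)$ is tame of order $m$. For smooth $v$ and $\phi$ we have $\phi-GJ\phi\in\ker J$, and so

$$\langle J^*G'v,\phi\rangle_X=\langle(I-P)v,GJ\phi\rangle_X=\langle(I-P)v,\phi\rangle_X .$$

Thus $J^*G'=I-P$ and $J(J^*G'-I)=0$. This completes the verification of Assumption 2.2.

The additional conditions on $m$ say that $b<2a$, so the last statement follows from Theorem 4.2. □

For the golden mean rotation number one has $\nu=1$. Cubic regularization in $H^3$ is therefore enough to overcome the small divisors in (6.1).

## 7. Conclusion

We have characterized the exponents $\beta>2$ for which adaptive regularization converges locally under a tame error bound condition. For $2<\beta<4$, the number $\min\{\beta-1,2\}$ governs both the order of convergence and the ratio of lost to gained derivatives that the method tolerates. For $\beta\ge4$, and for the regularized Euclidean residual, the shift can be too small to preserve the smoothness of the iterates.

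The threshold is a worst-case statement over $\mathcal P(a,b)$, and a particular problem may behave better. The counterexamples have nonunique solutions and a Jacobian that is Lipschitz continuous in the base norms, and their iterates leave the neighbourhood $U$ on which the error bound is imposed. The convergence theorem requires exact data, a smooth starting point, and solvability of the adjoint least-squares problem, which the classical Nash-Moser theorem does not need. We have not estimated the smoothness index $T$. Noisy data and steps computed in Krylov subspaces are not covered.
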